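# Optimal Region-Restricted Sensor Placement for Diffuse Sound Fields: The Exact High-Frequency, Low-Noise Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The smallest mean squared error with which a diffuse sound field in one region can be estimated by point sensors confined to another is determined asymptotically. The field is Gaussian and isotropic in dimension $d\ge2$, and the candidate region is a bounded open set with Lipschitz boundary. The number of sensors grows like $k^{d-1}$ with the wave number $k$, and the noise variance tends to zero at most polynomially fast. For both narrowband and broadband costs, the limit is the value of a matching problem between sensors and the lines through them. If every line through the estimation region meets the candidate region, omnidirectional sensors placed for a given frequency are asymptotically as good as the same number of arbitrary linear measurements. Moreover, the number of sensors needed at the highest frequency then suffices for the whole band. Near-optimal arrays are drawn from densities shaped like iterated Venetian blinds. For sensors separated from the convex hull of the estimation region, a loss that decays only logarithmically is shown to be unavoidable.**

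***Index Terms*—Sensor placement, sound field estimation, Gaussian process, degrees of freedom, X-ray transform, optimal transport.**

## I. Introduction

Suppose that the sound field in a listening area is to be estimated, but microphones may be mounted only in a thin layer along the walls. Nishida, Ueno, Koyama, and Saruwatari [1] formulated this task as a sensor placement problem for a Gaussian process (GP) with separate *candidate* and *estimation* regions. They gave algorithms for a single frequency and for a band. Their formulation raises three basic questions. What error does the best placement achieve? How much does the restriction cost? How much more does it cost to serve a whole band with one array?

One might expect the restriction to be expensive. A microphone near a wall hears mostly waves that never enter the listening area, and other microphones must be spent on cancelling them. This suggests that the size of the room, rather than that of the listening area, sets the number of sensors. We show that this expectation is false for optimal placements in the high-frequency, low-noise limit, and we answer all three questions in that limit.

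### A. Prior Work

Greedy selection [2] and convex relaxation [3] are the standard approaches to sensor placement, and both are adapted to restricted regions in [1]. The greedy guarantee in [1] degenerates as the Gram matrix of the candidates approaches singularity, which happens on fine grids. The relaxation supplies a numerical lower bound for each instance. Neither identifies the optimal error.

The degrees of freedom of a wave field have been counted for balls [4] and estimated through shadow areas for general shapes [5]. The underlying eigenvalue asymptotics are governed by the X-ray transform [6], [7]. These results describe continuous apertures and do not say whether equally many point sensors suffice. Point sampling of Helmholtz solutions in a disc or a ball is studied in [8]. General theorems compare point samples with optimal linear information up to constant factors [9], [10]. There, the function space is fixed and samples may be taken throughout the region where the error is measured. To our knowledge, the exact limit of the optimal error has not been found for restricted regions, even at one frequency.

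Our proofs borrow several ideas. Venetian blinds underlie Davies' covering theorem [11] and Falconer's digital sundial theorem [12]; see [13] for recent developments. We need a version for densities, which we prove by a digit construction resembling those used for Kakeya sets [14]. Our logarithmic lower bound is modeled on Córdoba's $L^2$ argument [15]. Random placements, whose Gram matrices are studied by physical methods in [16], are handled by the leave-one-out method [17] and a compactness estimate of velocity-averaging type [18]. The last step is the small-regularization limit of entropic optimal transport [19].

### B. Contributions

For the isotropic diffuse field and a bounded open Lipschitz candidate region, we prove the following.

- The optimal broadband error converges to the value of a sensor–ray matching problem, when the number of sensors is proportional to $k^{d-1}$ and the noise vanishes at most polynomially fast (Theorem 3).
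- For any coarse distribution of sensors, one sequence of positions comes within any prescribed tolerance of the matching value. It does so for all budgets and all sufficiently high frequencies at once, at a small noise level independent of frequency (Theorem 2).
- The narrowband limit has a closed form. If every line through the estimation region meets the candidate region, it equals the limit for arbitrary linear measurements, and the sharp number of sensors for a whole band follows (Corollaries 1 and 2).
- If the candidate region is separated from the convex hull of the estimation region, every placement wastes a fraction of its sensors that decays only logarithmically (Theorem 4).

Section II states the problem, and Section III gives the main results. Section IV describes the placement method. Sections V and VI give consequences and an example. The longer proofs are in the appendices.

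### C. Notations

Calligraphic letters denote sets. The unit sphere of $\mathbb R^d$ is $\mathbb S$, its area is $|\mathbb S|$, and $\sigma$ is its uniform probability measure. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$, and $\preceq$ is the semidefinite order. We identify densities with measures, write $t_+=\max(t,0)$, and set $0\log(\cdot/0)=0$. Unnumbered constants $C,c>0$ may change from line to line.

## II. Problem Statement

### A. Field Estimation and Estimation Error

Let $d\ge2$. The field $u$ at wave number $k$ is the zero-mean complex GP with kernel $\kappa(k|x-x'|)$, where $\kappa(t)=\int e^{\mathrm it\theta_1}\mathrm d\sigma(\theta)$. Thus $\kappa=J_0$ for $d=2$ and $\kappa=j_0$ for $d=3$, as in [1]. In every dimension, $\kappa(t)^2\le Ct^{1-d}$.

The estimation region $\mathcal E$ and the candidate region $\mathcal C$ are nonempty bounded open sets, and $\mathcal C$ has Lipschitz boundary. We use only the following consequence: $\overline{\mathcal C}$ is a finite union of compact sets $\mathcal A_l$ with vectors $z_l$ such that

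$$\mathcal A_l+\eta z_l\subset\mathcal C\qquad(0<\eta\le1).\tag{1}$$

Sensors at a finite set $\mathcal S$ observe $u$ with independent Gaussian noise of variance $\lambda>0$. With $w=1_{\mathcal E}/|\mathcal E|$, the mean squared error given the observations $y_{\mathcal S}$ is

$$J_{k,\lambda}(\mathcal S)=\int w(x)\operatorname{Var}[u(x)\mid y_{\mathcal S}]\,\mathrm dx .$$

Let $\omega$ be a probability measure with compact support in $(0,\infty)$, which weights the frequencies. We study

$$J^*_{k,\lambda}(K)=\inf_{\mathcal S\subset\mathcal C,\ |\mathcal S|=K}\int J_{tk,\lambda}(\mathcal S)\,\omega(\mathrm dt).\tag{2}$$

This is the broadband problem of [1, Eq. (50)] without discretization of the regions. The narrowband problem is the case $\omega=\delta_1$.

In $L^2(\sigma)$, define the unit vectors $v_x(\theta)=e^{-\mathrm ikx\cdot\theta}$ and the operators

$$T_g=\int g(x)v_xv_x^*\,\mathrm dx,\qquad F_{\mathcal S}=\sum_{x\in\mathcal S}v_xv_x^*,\qquad P_{\mathcal S}=F_{\mathcal S}(F_{\mathcal S}+\lambda I)^{-1}.$$

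The posterior variance at $x$ is $v_x^*(I-P_{\mathcal S})v_x$, so

$$J_{k,\lambda}(\mathcal S)=1-\operatorname{tr}(T_wP_{\mathcal S}).\tag{3}$$

Adding a sensor increases $P_{\mathcal S}$ by a positive operator of rank one. Hence, for $\mathcal S'\subset\mathcal S$,

$$0\preceq P_{\mathcal S'}\preceq P_{\mathcal S}\preceq I,\qquad \operatorname{tr}(P_{\mathcal S}-P_{\mathcal S'})\le|\mathcal S\setminus\mathcal S'|,\qquad P_{\mathcal S}\preceq F_{\mathcal S}/\lambda.\tag{4}$$

The error decreases when sensors are added or $\lambda$ is reduced.

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $T_w$. By the Karhunen–Loève expansion, the least error attainable with $K$ arbitrary noiseless linear measurements is $J^{\rm lin}_k(K)=\sum_{j>K}\tau_j$.

### B. Rays

A *ray* is an oriented line $y+\mathbb R\theta$ with $\theta\in\mathbb S$ and $y\perp\theta$. The space $\mathcal L$ of rays carries the measure $\mathrm d\nu=\mathrm dy\,\mathrm d\sigma(\theta)$. We write $\ell(x,\theta)$ for the ray through $x$ with direction $\theta$, and $\mathcal L(\mathcal A)$ for the rays that meet $\mathcal A$. Functions of $\theta$ are also regarded as functions on $\mathcal L$.

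The X-ray transform $Xg(\ell)$ is the integral of $g$ along $\ell$. With $X^*q(x)=\int q(\ell(x,\theta))\,\mathrm d\sigma$, Fubini's theorem gives $\int q\,Xg\,\mathrm d\nu=\int g\,X^*q\,\mathrm dx$. Put

$$n=n_k=|\mathbb S|\Big(\frac{k}{2\pi}\Big)^{d-1},\qquad h=Xw.$$

Thus $h(\ell)$ is the normalized length of $\ell\cap\mathcal E$, and $\int h\,\mathrm d\nu=1$. Informally, a set $\mathcal G$ of rays carries $n\nu(\mathcal G)$ modes of the field. The following known facts make this precise.

*Lemma 1:* [7], [20], [21] There is a class $\Psi$ of $k$-dependent trace-class operators on $L^2(\sigma)$, closed under linear combinations, products, and adjoints. Each $A\in\Psi$ has a symbol $a\in C_c^\infty(\mathcal L)$, the symbol map respects these operations, and the following hold as $k\to\infty$.

1. $n^{-1}\operatorname{tr}A\to\int a\,\mathrm d\nu$ and $\limsup\|A\|\le\sup|a|$.
2. If $g\in C_c^\infty(\mathbb R^d)$, then $nT_g\in\Psi$, with symbol $Xg$.
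3. Every $a\in C_c^\infty(\mathcal L)$ is the symbol of an operator $\operatorname{Op}(a)\in\Psi$ such that $\|\operatorname{Op}(a)v_x\|^2\to X^*(|a|^2)(x)$ locally uniformly. On a compact set met by no ray of $\operatorname{supp}a$, this quantity is uniformly $O(k^{-N})$ for every $N$.

*Proof:* Identify the ray $(\theta,y)$ with the covector $-y$ at $\theta$. Take for $\Psi$ the compactly microlocalized semiclassical pseudodifferential operators on $\mathbb S$ with parameter $1/k$. The algebra property and item 1 are standard; see [20, Chs. 4, 13, 14] and [21, App. E]. Item 2 is shown in [7, proof of Lemma 3.1]. Item 3 is the stationary phase expansion of $\operatorname{Op}(a)e^{-\mathrm ikx\cdot\theta}$. Its leading term is $a(\ell(x,\theta))v_x(\theta)$, and all its terms vanish where $\ell(x,\theta)\notin\operatorname{supp}a$. □

For nonnegative $f\in C_c^\infty$, $g\in L^1$, and continuous $\varphi$, it follows that

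$$\operatorname{tr}\big(T_g\,\varphi(nT_f)\big)\longrightarrow\int Xg\cdot\varphi(Xf)\,\mathrm d\nu.\tag{5}$$

Indeed, Lemma 1 gives (5) for smooth compactly supported $g$ and polynomial $\varphi$. The general case follows by approximation, since $\|nT_f\|$ is bounded and the trace norm of $T_g$ is at most $\|g\|_1$.

## III. Limiting Cost Function for Sensor Placement

### A. Matching Sensors to Rays

Let $\mu$ be a finite measure on $\overline{\mathcal C}$, representing the sensors counted in units of $n$. A *matching* for $\mu$ is a nonnegative measure $\gamma$ on $\overline{\mathcal C}\times\mathbb S$ with two properties:

- its marginal in $x$ is at most $\mu$;
- its image under $(x,\theta)\mapsto\ell(x,\theta)$ is $p\,\nu$ for some $0\le p\le1$.

We call $p$ its *ray density*. In words, each sensor captures at most one mode, that mode must pass through the sensor, and no mode is captured twice. Define

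$$D(\mu)=1-\sup_\gamma\int hp\,\mathrm d\nu.\tag{6}$$

For a probability measure $\mu$, the function $\beta\mapsto D(\beta\mu)$ is nonincreasing with values in $[0,1]$. Rescaling a matching shows that it is Lipschitz with constant $\sup h$.

These definitions make sense for any bounded, compactly supported probability density $w$. Replacing $w$ by $w'$ changes $J$, $J^{\rm lin}$, and $D$ by at most $\|w-w'\|_1$. In proving Theorems 1 and 2, we may therefore assume that $w\in C_c^\infty$.

### B. Main Results

No placement does better than the best matching.

*Theorem 1:* Let $k\to\infty$ along a sequence, with $\lambda_k\ge k^{-N_0}$ for a fixed $N_0$. Let $\mathcal S_k\subset\overline{\mathcal C}$ be placements such that $n_k^{-1}\sum_{x\in\mathcal S_k}\delta_x$ converges weakly to a finite measure $\mu$. Then

$$\liminf J_{k,\lambda_k}(\mathcal S_k)\ge D(\mu).$$

*Proof:* See Appendix A. □

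A matching treats each sensor as a beam that can be steered separately at each frequency. Fixed omnidirectional sensors nevertheless attain its value.

*Theorem 2:* Let $\mu$ be a probability measure on $\overline{\mathcal C}$, and let $\varepsilon>0$. There are $\lambda_0>0$ and a probability density $\rho\in C_c^\infty(\mathcal C)$, within 1-Wasserstein distance $\varepsilon$ of $\mu$, with the following property. If $x_1,x_2,\ldots$ are drawn independently from $\rho$, then almost surely there is $k_0$ such that

$$J_{k,\lambda}(\{x_1,\ldots,x_K\})\le D\Big(\frac K{n_k}\,\mu\Big)+\varepsilon\tag{7}$$

for all $k\ge k_0$, all $K\ge0$, and all $\lambda\le\lambda_0$.

*Proof:* See Section IV and Appendix E. □

Together, these theorems determine the limit of (2).

*Theorem 3:* Let $k\to\infty$ and $K/n_k\to\beta\in(0,\infty)$. Let $\lambda_k\to0$ with $\lambda_k\ge k^{-N_0}$ for a fixed $N_0$. Then

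$$J^*_{k,\lambda_k}(K)\longrightarrow\min_\mu\int D(\beta t^{1-d}\mu)\,\omega(\mathrm dt),\tag{8}$$

where $\mu$ ranges over the probability measures on $\overline{\mathcal C}$. Every weak limit point of the empirical distributions of asymptotically optimal placements is a minimizer.

*Proof:* We have $K/n_{tk}\to\beta t^{1-d}$ uniformly on $\operatorname{supp}\omega$. By Theorem 2, the upper limit of $J^*$ is at most the infimum over $\mu$. Now take placements whose cost is $J^*+o(1)$. Any subsequence has a further subsequence along which their empirical distributions converge, say to $\mu$. By Theorem 1 and Fatou's lemma, the lower limit of their cost is at least $\int D(\beta t^{1-d}\mu)\,\omega(\mathrm dt)$. All the assertions follow. □

For finitely many frequency bins, the right side of (8) is a linear program over measures. Its variables are $\mu$ and one matching per bin, and the bins interact only through $\mu$.

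## IV. Placement Method

The method has two parts. Random placement solves an entropy-regularized matching problem. Fine structure in the sampling density then sets the priorities of the rays in that problem.

### A. Random Placement

Fix an open ball $\mathcal B$ containing $\overline{\mathcal C}$ and $\operatorname{supp}w$.

*Lemma 2:* Fix $\lambda,\beta>0$ and a bounded probability density $\rho$ on $\mathcal C$. Draw $K$ sensors independently from $\rho$, where $K/n_k\to\beta$. Every sequence $k\to\infty$ has a subsequence along which the expected posterior variance converges weakly in $L^2(\mathcal B)$ to a function $s$ satisfying

$$f=\frac{\beta\rho}{\lambda+s},\qquad q=\frac1{1+Xf},\qquad s=X^*q\quad\text{a.e. on }\mathcal B.\tag{9}$$

Along this subsequence, $\mathbb EJ\to1-\int hp\,\mathrm d\nu$, where $p=1-q$.

*Proof:* See Appendix B. □

*Lemma 3:* Let (9) hold with $p=1-q$. Then $\int p\,\mathrm d\nu\le\beta$. Furthermore, let $\gamma$ be a matching for $\beta\rho$ with a density $\gamma(x,\theta)\le C\rho(x)$. For every $M>0$,

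$$M\int hp\,\mathrm d\nu\ \ge\ \iint\gamma\log\frac{\beta\rho}{\lambda\gamma}\,\mathrm dx\,\mathrm d\sigma-\int\log\Big(1+\frac{\beta e^{-Mh}X\rho}{\lambda}\Big)\mathrm d\nu-3\beta.\tag{10}$$

*Proof:* See Appendix C. □

### B. Venetian Blinds

A *wedge* is a set $\{\theta\in\mathbb S:(e\cdot\theta)(e'\cdot\theta)\le0\}$, where $e,e'\in\mathbb R^d$ are linearly independent. Up to a null set, the complement of a wedge is a wedge.

*Lemma 4:* Let $\mathcal U$ be bounded and open, let $g\in C_c^\infty(\mathcal U)$ be a probability density, and let $\Theta$ be the complement of finitely many wedges. There are probability densities $g_j\in C_c^\infty(\mathcal U)$ such that $Xg_j\to1_\Theta Xg$ in $\nu$-measure.

*Proof:* See Appendix D. □

Sensors drawn from $g_j$ still hear waves from outside $\Theta$. Seen from those directions, however, they hide behind one another. The unwanted sound then occupies few modes, and few sensors are needed to cancel it.

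The density in Theorem 2 is built as follows.

1. Approximate $\mu$ by a mixture of small smooth bumps.
2. For each bump, delete thin wedges at random, so that a direction survives with probability roughly $\lambda_0e^{Mh}$, with $M$ large.
3. Apply Lemma 4 to each outcome and average the resulting densities.

Rays with larger $h$ are then received far more strongly. The array resolves them first, whatever the budget and frequency.

## V. Application to Sound Field Estimation

### A. Narrowband Case

We call $\mathcal E$ *visible* if $\mathcal L(\mathcal E)\subset\mathcal L(\mathcal C)$. This holds when $\mathcal C$ is a layer of any positive thickness surrounding $\mathcal E$.

*Corollary 1:* Under the assumptions of Theorem 3 with $\omega=\delta_1$,

$$J^*_{k,\lambda_k}(K)\longrightarrow1-\max\Big\{\int_{\mathcal G}h\,\mathrm d\nu:\ \mathcal G\subset\mathcal L(\mathcal C),\ \nu(\mathcal G)\le\beta\Big\}.\tag{11}$$

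The limit of $J_k^{\rm lin}(K)$ is given by the same formula without the condition $\mathcal G\subset\mathcal L(\mathcal C)$. If $\mathcal E$ is visible, the two limits are equal.

*Proof:* See Appendix F. □

Thus the optimal array captures, among the rays it can reach, those with the longest intersections with $\mathcal E$.

The convex relaxation of [1] does not detect this limit. Its continuous form replaces $F_{\mathcal S}$ by $KT_\rho$. For fixed $\lambda$ and smooth $\rho$, (5) shows that the relaxed cost tends to $\int h/(1+\beta X\rho/\lambda)\,\mathrm d\nu$. For visible $\mathcal E$, the relaxed optimum therefore tends to zero in the regime of Theorem 3, for every $\beta>0$.

### B. Number of Sensors in the Broadband Case

Let $K^*(k)=n_k\,\nu(\mathcal L(\mathcal E))$, the shadow-area count of degrees of freedom [5]. For convex $\mathcal E$, Cauchy's formula gives

$$K^*(k)=\frac{k\,|\partial\mathcal E|}{\pi}\quad(d=2),\qquad K^*(k)=\frac{k^2|\partial\mathcal E|}{4\pi}\quad(d=3).$$

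*Corollary 2:* Let $\mathcal E$ be visible and $\varepsilon>0$. There is $\lambda_0>0$ such that, for every sufficiently large $k$, one placement $\mathcal S\subset\mathcal C$ of $\lceil K^*(k)\rceil$ sensors satisfies

$$J_{k',\lambda}(\mathcal S)\le\varepsilon\qquad\text{for all }0<k'\le k\text{ and }\lambda\le\lambda_0.$$

Conversely, for fixed $\alpha<1$, the error at wave number $k$ of any $\lfloor\alpha K^*(k)\rfloor$ linear measurements stays bounded away from zero as $k\to\infty$.

*Proof:* See Appendix F. □

The threshold $K^*$ does not depend on the size or shape of the candidate region.

### C. Rate of Convergence

The blinds involve many scales, so Theorem 2 takes effect only at very high frequencies. Some slowness is inherent in the problem.

*Theorem 4:* Suppose that $\overline{\mathcal C}$ is disjoint from the closed convex hull of $\mathcal E$. There are $c>0$ and $k_0$ such that, for $k\ge k_0$ and $0<\lambda\le1$, every placement $\mathcal S\subset\overline{\mathcal C}$ of $K$ sensors satisfies

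$$J_{k,\lambda}(\mathcal S)\ge J_k^{\rm lin}\big(\lceil(1-c/\Lambda)K\rceil\big)-Kk^{-2d},\qquad \Lambda=\log k+\big(\log(4/\lambda)\big)^{d-1}.\tag{12}$$

*Proof:* See Appendix G. □

## VI. Example: Concentric Regions

Let $\mathcal E=\{|x|<R_0\}$ and $\mathcal C=\{R_1<|x|<R_2\}$ with $R_0<R_1$. Let $b$ denote the distance of a ray from the origin. For each budget, the maximum in (11) is attained by a set $\{b\le b_0\}$ with $b_0\le R_0$.

Match each ray of this set to the point where it leaves a sphere of radius $R\in[R_1,R_2]$. The resulting distribution of points is uniform on that sphere. Mixing over $R$ shows that every rotation-invariant $\mu$ is optimal for all budgets at once. Hence there is no asymptotic broadband penalty in this geometry. For $d=3$, Theorem 2 gives one sequence of positions with

$$J_{k,\lambda}(\{x_1,\ldots,x_K\})\le\Big(1-\frac{K}{(kR_0)^2}\Big)_+^{3/2}+\varepsilon$$

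for all $K$, all large $k$, and all $\lambda\le\lambda_0$. By Corollary 1, the first term cannot be improved asymptotically.

In contrast, draw the sensors from a fixed bounded rotation-invariant density $\rho$ on $\mathcal C$, with $K/K^*\to\alpha>0$ and any fixed $\lambda$. Take $\mathcal B$ centered at the origin. The function $f$ in (9) is radial, so

$$Xf(b)=2\int_{R_1}^{R_2}\frac{f(R)\,R}{\sqrt{R^2-b^2}}\,\mathrm dR\qquad(b\le R_1).$$

Thus $p$ is nondecreasing in $b$ on $[0,R_1]$, whereas $h$ is nonincreasing. Chebyshev's integral inequality and Lemma 3 give $\int hp\,\mathrm d\nu\le\beta/\nu\{b\le R_1\}$. Therefore

$$\liminf\mathbb EJ\ge1-\alpha(R_0/R_1)^{d-1}.$$

For $d=3$, $R_1=10R_0$, and $K\sim K^*$, this placement leaves at least 99% of the variance unexplained. By Theorem 2, a density arbitrarily close to $\rho$ in Wasserstein distance leaves an arbitrarily small fraction, at sufficiently low noise.

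## VII. Conclusion

In the high-frequency, low-noise limit, region-restricted placement for an isotropic diffuse field reduces to matching sensors with rays. This determines the optimal narrowband and broadband errors. For a visible estimation region, neither the restriction nor the bandwidth changes the leading-order number of sensors needed for accurate estimation. The construction is asymptotic and is not proposed as a design for small arrays. The exact limit at fixed noise, candidate regions of zero thickness, and the asymptotic performance of greedy selection are not settled here.

## Appendix A
## Proof of Theorem 1

Take $w$ smooth, and pass to a subsequence along which $J$ tends to its lower limit. Write $P=P_{\mathcal S_k}$. Since $\|P\|_{\rm HS}^2\le|\mathcal S_k|=O(n)$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\limsup|n^{-1}\operatorname{tr}(AP)|\le C\|a\|_{L^2(\nu)}\qquad(A\in\Psi).$$

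A diagonal argument over a countable dense set of symbols yields a further subsequence and $p\in L^2(\nu)$ such that $n^{-1}\operatorname{tr}(AP)\to\int ap\,\mathrm d\nu$ for all $A\in\Psi$. Applying this to $A^*A$ and using $0\preceq P\preceq I$, we obtain $0\le p\le1$. Applying it to $nT_w$, we obtain $J\to1-\int hp\,\mathrm d\nu$. It remains to show that $p$ is the ray density of a matching for $\mu$.

For compact $\mathcal G\subset\mathcal L$, let $\mathcal N$ be the closed set of points of $\overline{\mathcal C}$ lying on a ray of $\mathcal G$. Let $\mathcal Z$ consist of the points of $\overline{\mathcal C}$ at distance at least $\delta$ from $\mathcal N$. The compact sets $\mathcal L(\mathcal Z)$ and $\mathcal G$ are disjoint. Choose a symbol $0\le a\le1$ that equals one on $\mathcal G$ and whose support avoids $\mathcal L(\mathcal Z)$. With $A=\operatorname{Op}(a)$, (4) gives

$$\operatorname{tr}(A^*AP)\le\lambda_k^{-1}\sum_{x\in\mathcal S_k\cap\mathcal Z}\|Av_x\|^2+\|A\|^2\,|\mathcal S_k\setminus\mathcal Z|.$$

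The first term tends to zero by item 3 of Lemma 1. Dividing by $n$ and letting $k\to\infty$ gives $\int_{\mathcal G}p\,\mathrm d\nu\le\mu\{x:\operatorname{dist}(x,\mathcal N)\le\delta\}$. Letting $\delta\to0$, we get

$$\int_{\mathcal G}p\,\mathrm d\nu\le\mu(\mathcal N).\tag{13}$$

In particular, $p$ vanishes outside the compact set $\mathcal L(\overline{\mathcal C})$, and $\int p\,\mathrm d\nu\le\mu(\overline{\mathcal C})$.

We use Strassen's theorem [22, Thm. 11]: two finite measures of equal mass on compact metric spaces have a coupling supported on a closed relation if the first measure of every closed set is at most the second measure of the set of related points. Adjoin to $\mathcal L(\overline{\mathcal C})$ an isolated point of mass $\mu(\overline{\mathcal C})-\int p\,\mathrm d\nu$, related to every $x$. By (13), the theorem applies to the relation $x\in\ell$. Discarding the added point leaves a matching with ray density $p$. □

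## Appendix B
## Proof of Lemma 2

*Step 1: Compactness.* For real $g\in L^2(\mathcal B)$,

$$\|T_g\|_{\rm HS}^2=\iint g(x)g(x')\kappa(k|x-x'|)^2\,\mathrm dx\,\mathrm dx'.$$

The kernel may be truncated at distance $R=\operatorname{diam}\mathcal B$. Its Fourier transform is then $|\mathbb S|\int_0^R\kappa(kr)^2\kappa(|\xi|r)r^{d-1}\mathrm dr$. Since $\kappa(kr)^2r^{d-1}\le C/n$,

$$n\|T_g\|_{\rm HS}^2\le\|g\|_*^2:=C\int|\hat g(\xi)|^2\int_0^R|\kappa(|\xi|r)|\,\mathrm dr\,\mathrm d\xi.\tag{14}$$

The weight in (14) is bounded, independent of $k$, and tends to zero as $|\xi|\to\infty$. Hence $\|g\|_*\le C\|g\|_2$. Also, $\|g_j\|_*\to0$ whenever $g_j\to0$ weakly in $L^2(\mathcal B)$, because then $\hat g_j\to0$ pointwise and boundedly.

Write $\Sigma=I-P_{\mathcal S}$, and let $\Sigma'$ be the same operator without the last sensor $x_K$. Put $s_k(x)=v_x^*\Sigma'v_x$. By (14) and $\|I-\Sigma'\|_{\rm HS}^2\le K$, every $s_k$ lies in

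$$\mathcal K=\Big\{s\in L^2(\mathcal B):\ \Big|\int g(1-s)\Big|\le C_1\|g\|_*\ \text{ for all }g\Big\}$$

for a fixed $C_1$. This set is bounded, convex, and weakly closed. If $s_j\to s$ weakly in $\mathcal K$, then testing with $g=s_j-s$ gives $\|s_j-s\|_2^2\le2C_1\|s_j-s\|_*\to0$. Thus $\mathcal K$ is norm compact.

*Step 2: Concentration.* Pass to a subsequence such that $\mathbb Es_k\to s\in\mathcal K$; clearly $0\le s\le1$. For $g\in C_c^\infty(\mathcal B)$, moving one sensor changes $\int gs_k=\operatorname{tr}(T_g\Sigma')$ by at most $2\|T_g\|=O(1/n)$. The bounded differences inequality [23] gives $\int gs_k\to\int gs$ in probability. Countably many such functionals separate the points of the compact set $\mathcal K$ and hence determine its topology. Therefore $\|s_k-s\|_2\to0$ in probability. With $f=\beta\rho/(\lambda+s)$, the uniformly bounded functions $f_k=(K/n)\rho/(\lambda+s_k)$ satisfy $\mathbb E\|f_k-f\|_2\to0$.

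*Step 3: Identification.* We have $I-\Sigma=\lambda^{-1}F_{\mathcal S}\Sigma$. The rank-one update formula gives $\lambda^{-1}v_{x_K}^*\Sigma=v_{x_K}^*\Sigma'/(\lambda+s_k(x_K))$. By exchangeability and the independence of $x_K$ and $\Sigma'$,

$$I-\mathbb E\Sigma=\mathbb E[nT_{f_k}\Sigma'].$$

For nonnegative $\tilde f\in C_c^\infty(\mathcal B)$, this can be written as

$$(I+nT_{\tilde f})\,\mathbb E\Sigma'=I+Z,\qquad Z=\mathbb E[\Sigma'-\Sigma]+\mathbb E[nT_{\tilde f-f_k}\Sigma'].$$

By (4) and (14), $\|Z\|_{\rm HS}\le1+C\sqrt n\,\mathbb E\|\tilde f-f_k\|_2$. Multiply on the left by $T_g(I+nT_{\tilde f})^{-1}$, take traces, and use (5) and (14). In the limit,

$$\Big|\int gs\,\mathrm dx-\int\frac{Xg}{1+X\tilde f}\,\mathrm d\nu\Big|\le C\|g\|_2\|\tilde f-f\|_2.$$

Let $\tilde f\to f$ in $L^2(\mathcal B)$, so that $X\tilde f\to Xf$ in $L^1(\nu)$. This proves $s=X^*q$. By (14), restoring the last sensor does not change the weak limit. Hence $\mathbb EJ\to\int ws\,\mathrm dx=\int hq\,\mathrm d\nu$. □

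## Appendix C
## Proof of Lemma 3

Define the bounded nonnegative functions $\varphi=\log(1+s/\lambda)$ on points and $\psi=\log(1+Xf)$ on rays. Set

$$\gamma^*(x,\theta)=f(x)\,q(\ell(x,\theta))=\frac{\beta\rho}{\lambda}e^{-\varphi-\psi}.$$

By (9), the marginal of $\gamma^*$ in $x$ is $\beta\rho(1-e^{-\varphi})$, and its ray density is $1-e^{-\psi}=p$. Its mass $\int p\,\mathrm d\nu$ is therefore at most $\beta$.

The marginal constraints on $\gamma$ and the inequality $\gamma\log(\gamma^*/\gamma)\le\gamma^*$ give

$$\iint\gamma\log\frac{\beta\rho}{\lambda\gamma}=\iint\gamma(\varphi+\psi)+\iint\gamma\log\frac{\gamma^*}{\gamma}\le\int\beta\rho\,\varphi\,\mathrm dx+\int\psi\,\mathrm d\nu+\beta.$$

Since $z\le(z+1)(1-e^{-z})$ for $z\ge0$, the right side is at most

$$\iint\gamma^*(\varphi+\psi)+3\beta=\iint\gamma^*\log\frac{\beta\rho}{\lambda\gamma^*}+3\beta\le\int p\log\frac{\beta X\rho}{\lambda p}\,\mathrm d\nu+3\beta.$$

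The last step is the log-sum inequality along each ray. For $0\le p\le1$, concavity gives $p\log(z/p)\le p\log(1+z/p)\le\log(1+z)$. Taking $z=\beta e^{-Mh}X\rho/\lambda$ proves (10). □

## Appendix D
## Proof of Lemma 4

All transforms vanish outside $\mathcal L(\mathcal U)$, which has finite measure. We metrize convergence in measure by $\int\min(1,|\cdot|)\,\mathrm d\nu$. Multiplication by an indicator does not increase this distance. By iteration, it suffices to remove one wedge $\mathcal W$, defined by $e$ and $e'$.

*Step 1: One blind.* Choose linear coordinates $z_1,\ldots,z_d$ with $z_1(x)=(e-e')\cdot x$ and $z_2(x)=e\cdot x$. Almost every direction has a *slope* $t=z_2(\theta)/z_1(\theta)$, and it lies in $\mathcal W$ exactly when $t\in[0,1]$. The functional $\psi_t=z_2-tz_1$ is constant along rays of slope $t$. For $0<\delta<1$, let

$$\Theta_\delta=\{\theta:\ |z_1(\theta)|\ge\delta,\ \operatorname{dist}(t,[0,1])\ge\delta\}.$$

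As $\delta\to0$, these sets exhaust $\mathbb S\setminus\mathcal W$ up to a null set.

Fix an integer $b\ge1+2/\delta$. For $N>b$ and each digit string $m\in\{0,\ldots,N-b\}^N$, define, in the coordinates $z$,

$$c(m)=\sum_{i=1}^Nm_iN^{-i}\Big(1,\frac iN\Big),\qquad \mathcal Q(m)=\big(c(m)+[0,N^{-N}]^2\big)\times[0,1]^{d-2}.$$

There are at least $c_bN^N$ boxes, with $c_b>0$, and all lie in a fixed bounded set. Put on each box a smooth probability density bounded by $CN^{2N}$, and let $\zeta_N$ be their average. We claim:

- (a) $X\zeta_N$ is bounded on rays with direction in $\Theta_\delta$, uniformly in $N$.
- (b) $\nu\{\ell:\theta\in\mathcal W,\ X\zeta_N(\ell)>0\}\to0$ as $N\to\infty$.

Put $a_i=|i/N-t|$, so that $a_{i+j}\le a_i+j/N$.

For (a), we have $a_i\ge\delta$. Suppose that $m$ and $m'$ first differ at position $i<N$. Then

$$\begin{aligned}|\psi_t(c(m))-\psi_t(c(m'))|&\ge N^{-i}\Big[a_i-(N-b)\sum_{j\ge1}N^{-j}\Big(a_i+\frac jN\Big)\Big]\\&=N^{-i}\Big[\frac{(b-1)a_i}{N-1}-\frac{N-b}{(N-1)^2}\Big]\ge N^{-N}.\end{aligned}$$

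If they first differ at $i=N$, the difference is at least $\delta N^{-N}$. On each box, $\psi_t$ varies by at most $(1+|t|)N^{-N}$, and $t$ is bounded on $\Theta_\delta$. A ray therefore meets a bounded number of boxes, each in a segment of length at most $N^{-N}/\delta$. This proves (a).

For (b), let $t\in[0,1]$ and choose $i$ with $a_i\le1/N$. The digits from position $i$ onward contribute at most $\sum_{j\ge0}(j+1)N^{-i-j}\le4N^{-i}$ in absolute value to $\psi_t$. The position within a box contributes at most $2N^{-N}$. There are at most $N^{i-1}$ choices of the earlier digits, so $\psi_t(\operatorname{supp}\zeta_N)$ has length at most $12/N$. Since $\psi_t$ is nonzero on $\theta^\perp$ and the supports are uniformly bounded, the area of the shadow in direction $\theta$ tends to zero. Dominated convergence proves (b).

*Step 2: Superposition.* Dilate all $\zeta_N$ by one factor, so that they are supported within distance $r$ of the origin, where $r<\operatorname{dist}(\operatorname{supp}g,\partial\mathcal U)$. Properties (a) and (b) persist. Draw $\xi_1,\ldots,\xi_L$ independently from $g$, and put

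$$g'=\frac1L\sum_{l=1}^L\zeta_N(\cdot-\xi_l)\in C_c^\infty(\mathcal U).$$

The mean of $Xg'$ is $X(g*\zeta_N)$, which is within $C(g)r$ of $Xg$. For directions in $\Theta_\delta$, its variance is at most $C(\delta,r)/L$, uniformly in $N$. For directions in $\mathcal W$, it vanishes outside a set of measure $L\cdot o(1)$ as $N\to\infty$. The remaining rays of $\mathcal L(\mathcal U)$ have measure tending to zero with $\delta$.

Choose $\delta$, $r$, $L$, and $N$ in this order. The expected distance between $Xg'$ and $1_{\mathbb S\setminus\mathcal W}Xg$ becomes arbitrarily small, and so does the distance for some realization. □

## Appendix E
## Proof of Theorem 2

Take $w$ smooth. It suffices to prove the theorem with a fixed multiple of $\varepsilon$.

The function $\beta\mapsto D(\beta\mu)$ is continuous, monotone, and bounded. Hence there is a finite grid of budgets, including zero, such that rounding any $\beta\ge0$ down to the grid raises $D(\beta\mu)$ by at most $\varepsilon$. Since adding sensors reduces the error, it suffices to treat $K=\lfloor\beta n_k\rfloor$ for the positive grid values. All parameters below are chosen for these finitely many values together. Let $C_0$ bound the area of every shadow of $\overline{\mathcal C}$.

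*Step 1: Discretization.* We construct finitely many arbitrarily small balls $\mathcal U_i\subset\mathcal C$, probability densities $g_i\in C_c^\infty(\mathcal U_i)$, and weights $m_i>0$ summing to one, with $\sum m_ig_i$ within Wasserstein distance $\varepsilon$ of $\mu$. For each grid value $\beta$, we also construct bounded functions $r_i\ge0$ on $\mathbb S$ such that

$$\int r_i\,\mathrm d\sigma<1,\qquad p^0:=\beta\sum_im_ir_iXg_i\le1,\qquad\int hp^0\,\mathrm d\nu\ge1-D(\beta\mu)-\varepsilon.\tag{15}$$

Start with a nearly optimal matching $\gamma$ for each $\beta\mu$, with ray density $p$. Partition $\overline{\mathcal C}$ into Borel subsets of the sets $\mathcal A_l$ in (1). Translate the corresponding parts of $\mu$ and $\gamma$ by $\eta z_l$. Translations act continuously on $L^1(\nu)$, so the new ray density $p'$ tends to $p$ as $\eta\to0$. Multiplying the translated measure by $\min(1,1/p')$ gives a matching, and $|\min(p',1)-p|\le|p'-p|$. With arbitrarily small losses, we may thus replace $\mu$ by a measure compactly supported in $\mathcal C$.

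Let $\varphi$ be a smooth probability density supported in the open ball of radius $\delta$ about the origin, where $\delta<\min(\varepsilon,\operatorname{dist}(\operatorname{supp}\mu,\partial\mathcal C))$. Partition $\operatorname{supp}\mu$ into sets $\mathcal Q_i$ of diameter at most $\delta'$, discard those of mass zero, and pick $\bar x_i\in\mathcal Q_i$. Let $m_i=\mu(\mathcal Q_i)$ and $g_i=\varphi(\cdot-\bar x_i)$, and let $\mathcal U_i$ be the ball of radius $\delta$ about $\bar x_i$.

The direction marginal of $\gamma$ is at most $C_0\sigma$. Thus $\gamma=\gamma_\theta(\mathrm dx)\sigma(\mathrm d\theta)$, where $\gamma_\theta$ has mass at most $C_0$. The functions $r_i(\theta)=\gamma_\theta(\mathcal Q_i)/(\beta m_i)$ are bounded and have integral at most one. As $\delta'\to0$, the function $\beta\sum m_ir_iXg_i$ converges in $L^\infty(\nu)$ to the convolution of $p$ and $X\varphi$ in the variable $y$. This convolution is at most one and tends to $p$ in $L^1(\nu)$ as $\delta\to0$. Multiplying the $r_i$ by a constant slightly below one gives (15).

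*Step 2: Approximation by wedges.* Indicators of wedges span a dense subspace of the even functions in $L^1(\sigma)$. To see this, let a bounded even function $\chi$ have integral zero over every wedge. Under $\theta\mapsto(\theta_1,\ldots,\theta_{d-1})/\theta_d$, every half-space pulls back to a wedge, up to a null set. By the Cramér–Wold theorem, the image of $\chi\sigma$ is zero. Since $\chi$ is even, $\chi=0$, and density follows from the Hahn–Banach theorem.

We can therefore approximate each even function $h(\ell(\bar x_i,\cdot))$ in $L^1(\sigma)$ by a finite sum

$$h_i=c_0-\sum_ac_{ia}1_{\mathcal W_{ia}},\qquad c_{ia}>0.$$

The signs and the common constant $c_0$ can be arranged because the complement of a wedge is a wedge. Define

$$\Delta(\ell)=\max\{|h_i(\theta)-h(\ell)|:\ \ell\text{ meets }\mathcal U_i\},$$

with $\Delta(\ell)=0$ if $\ell$ meets no $\mathcal U_i$. Its integral is at most $C_0\big(C\delta+\sum_i\|h_i-h(\ell(\bar x_i,\cdot))\|_{L^1(\sigma)}\big)$, where $C$ depends only on $w$. Taking $\delta$ small in Step 1 and then the $h_i$ accurate, we ensure $\int\Delta\,\mathrm d\nu\le\varepsilon$.

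Choose $B\ge0$ with all $r_i\le e^B$. Then choose $M$ with $(B+4)\beta+1\le M\varepsilon$ for all grid values, and set $\lambda_0=e^{-Mc_0}$.

*Step 3: Random deletion of directions.* Cut each $\mathcal W_{ia}$ into $L$ wedges by dividing its slope interval equally. Delete each piece independently with probability $1-e^{-Mc_{ia}}$. Let $\Theta_i$ be the complement of the deleted pieces belonging to index $i$. For almost every $\theta$,

$$\Pr(\theta\in\Theta_i)=\lambda_0e^{Mh_i(\theta)}.\tag{16}$$

For almost every pair of directions, the two survival events are independent once $L$ is large. Hence the $\sigma$-integral of $1_{\Theta_i}r_i/(\lambda_0e^{Mh_i})$ has mean $\int r_i\,\mathrm d\sigma<1$ and variance tending to zero.

Let $r_{i,\Theta_i}$ equal this function when its integral is at most one, and zero otherwise. Then $\bar r_i=\mathbb Er_{i,\Theta_i}$ satisfies $\bar r_i\le r_i$ and tends to $r_i$ in $L^1(\sigma)$ as $L\to\infty$. Fix $L$ so large that

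$$\bar p:=\beta\sum_im_i\bar r_iXg_i\le1,\qquad\int h\bar p\,\mathrm d\nu\ge1-D(\beta\mu)-2\varepsilon.\tag{17}$$

*Step 4: The sampling density.* Each $\Theta_i$ takes finitely many values. For each value $\Theta$, Lemma 4 provides probability densities $g_{i,\Theta,j}\in C_c^\infty(\mathcal U_i)$ with $Xg_{i,\Theta,j}\to1_\Theta Xg_i$ in measure. Define

$$\rho_j=\sum_im_i\,\mathbb Eg_{i,\Theta_i,j}.$$

This density is the same for all grid values and lies within Wasserstein distance $3\varepsilon$ of the original $\mu$. We estimate the two integrals in (10) for $\rho=\rho_j$ and $\lambda=\lambda_0$.

By (16), $X\rho_j/\lambda_0\to\sum_im_ie^{Mh_i}Xg_i$ in measure. The integrands of the last integral in (10) are supported in $\mathcal L(\mathcal C)$. They are bounded in $L^2(\nu)$, since $\log^2(1+z)\le z$ and $\int X\rho_j\,\mathrm d\nu=1$. That integral therefore converges to

$$\int\log\Big(1+\beta\sum_im_ie^{M(h_i-h)}Xg_i\Big)\mathrm d\nu\le M\int\Delta\,\mathrm d\nu+\beta\le M\varepsilon+\beta.\tag{18}$$

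For the other integral, consider

$$\gamma_j^0(x,\theta)=\beta\sum_im_i\,\mathbb E\big[r_{i,\Theta_i}(\theta)\,g_{i,\Theta_i,j}(x)\big].$$

It is bounded by a multiple of $\rho_j$, and its marginal in $x$ is at most $\beta\rho_j$. Since $r_{i,\Theta}$ vanishes outside $\Theta$, we have $r_{i,\Theta}Xg_{i,\Theta,j}\to r_{i,\Theta}Xg_i$ in measure. Both sides have integral $\int r_{i,\Theta}\,\mathrm d\sigma$, so Scheffé's lemma gives convergence in $L^1(\nu)$. The ray density $p_j$ of $\gamma_j^0$ thus tends to $\bar p\le1$. Consequently $\chi_j=\min(1,1/p_j)$ tends to one in measure, and $\gamma_j=\chi_j\gamma^0_j$ is a matching for $\beta\rho_j$.

Both $\gamma_j$ and $\beta\rho_j$ are finite sums over pairs $(i,\Theta)$. The ratio of corresponding terms is $\chi_jr_{i,\Theta}\le e^{B-Mh_i}/\lambda_0$. The log-sum inequality and the $L^1$ convergence just proved give

$$\begin{aligned}\liminf_j\iint\gamma_j\log\frac{\beta\rho_j}{\lambda_0\gamma_j}&\ge\beta\sum_im_i\int(Mh_i-B)\,\bar r_iXg_i\,\mathrm d\nu\\&\ge M\int h\bar p\,\mathrm d\nu-M\varepsilon-B\beta.\end{aligned}\tag{19}$$

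Fix $j$ so large that the bounds (18) and (19) hold with total error at most one, and let $\rho=\rho_j$. By Lemma 3, (17), and the choice of $M$, every solution of (9) satisfies $\int hp\,\mathrm d\nu\ge1-D(\beta\mu)-5\varepsilon$. Lemma 2 now yields

$$\limsup_{k\to\infty}\mathbb EJ_{k,\lambda_0}\big(\{x_1,\ldots,x_{\lfloor\beta n_k\rfloor}\}\big)\le D(\beta\mu)+5\varepsilon.\tag{20}$$

*Step 5: Uniformity in frequency.* For each integer $K$, the wave numbers with $\lfloor\beta n_k\rfloor=K$ form an interval of bounded length. On this interval, moving one sensor changes $J$ by at most $2\|T_w\|=O(1/K)$. By [23], $\Pr(J>\mathbb EJ+\varepsilon)\le e^{-cK}$ at each such $k$.

Since $\|\partial_kv_x\|\le|x|$, differentiating $(I+F_{\mathcal S}/\lambda_0)^{-1}$ shows that $J$ is Lipschitz in $k$ with constant $O(K)$. A net of $O(K)$ wave numbers therefore controls the interval to within $\varepsilon$. By the Borel–Cantelli lemma and (20), almost surely $J\le D(\beta\mu)+8\varepsilon$ for all large $k$. Monotonicity in $K$ and $\lambda$ completes the proof. □

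## Appendix F
## Proofs of Corollaries 1 and 2

*Corollary 1.* By (1), arbitrarily small translates of $\mathcal L(\mathcal A_l)$ lie in $\mathcal L(\mathcal C)$. Continuity of translation in $L^1(\nu)$ shows that $\mathcal L(\overline{\mathcal C})\setminus\mathcal L(\mathcal C)$ is null. The ray density of a matching for $\beta\mu$ therefore satisfies $0\le p\le1_{\mathcal L(\mathcal C)}$ and $\int p\,\mathrm d\nu\le\beta$. Since $\nu$ has no atoms, $\int hp\,\mathrm d\nu$ is maximized under these constraints by an indicator $1_{\mathcal G}$. Conversely,

$$\gamma(x,\theta)=\frac{1_{\mathcal C}(x)\,1_{\mathcal G}(\ell(x,\theta))}{X1_{\mathcal C}(\ell(x,\theta))}$$

has ray density $1_{\mathcal G}$ and mass at most $\beta$. It is thus a matching for some $\beta\mu$, and (11) follows from Theorem 3.

For $J^{\rm lin}$, we may take $w$ smooth. We have

$$\sum_{j\le K}\tau_j=\min_{t\ge0}\Big\{\frac{Kt}n+\frac1n\operatorname{tr}(nT_w-tI)_+\Big\}.$$

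By (5), the second term tends to $\int(h-t)_+\mathrm d\nu$. The convergence is uniform in $t$, because the functions are nonnegative and decreasing and the limit is continuous and vanishes for large $t$. Finally, $\min_t\{\beta t+\int(h-t)_+\mathrm d\nu\}=\max_{\nu(\mathcal G)\le\beta}\int_{\mathcal G}h\,\mathrm d\nu$. If $\mathcal E$ is visible, $h$ vanishes outside $\mathcal L(\mathcal C)$, so the two limits agree. □

*Corollary 2.* The converse follows from the limit of $J^{\rm lin}$, since $h>0$ on $\mathcal L(\mathcal E)$. For the direct part, take $\mathcal G=\mathcal L(\mathcal E)$ above. This gives $\mu$ with $D(\beta\mu)=0$ for all $\beta\ge\nu(\mathcal L(\mathcal E))$. Theorem 2 then covers $k_0\le k'\le k$.

It remains to treat $k'\in[0,k_0]$ at noise level $\lambda_0$. Almost surely, every neighborhood of every point of $\{\rho>0\}$ contains infinitely many sensors. Averaging nearby observations shows that the posterior variance at these points tends to zero as $K\to\infty$. The decreasing operators $I-P_{\mathcal S}$ thus have a strong limit that annihilates $v_x$ for $x$ in an open set. By analyticity, it annihilates every $v_x$. Hence $J\downarrow0$ for each $k'$, and Dini's theorem makes the convergence uniform on $[0,k_0]$. □

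## Appendix G
## Proof of Theorem 4

Let $\Pi$ be the spectral projection of $T_w$ onto eigenvalues above $k^{-2d}$, and let $Q=I-\Pi$. We will show that

$$\operatorname{tr}(\Pi P_{\mathcal S})\le(1-c/\Lambda)K.\tag{21}$$

This implies (12), because $0\preceq\Pi P_{\mathcal S}\Pi\preceq I$ and $\operatorname{tr}(T_wP_{\mathcal S})\le\operatorname{tr}(T_w\Pi P_{\mathcal S}\Pi)+Kk^{-2d}$.

Every point of $\overline{\mathcal C}$ lies on a ray that misses $\overline{\mathcal E}$. By compactness, there is a real symbol $a$, supported on such rays, with $X^*(a^2)$ bounded below by a positive constant on $\overline{\mathcal C}$. For $A=\operatorname{Op}(a)$, Lemma 1 gives $\|A\Pi\|^2\le k^{2d}\operatorname{tr}(AT_wA^*)\to0$. Since $\|Av_x\|\le\|A\Pi\|+\|A\|\|Qv_x\|$, for large $k$ we have

$$\|Qv_x\|^2\ge c_1>0\qquad(x\in\overline{\mathcal C}).\tag{22}$$

Put $L_0=\log(4/\lambda)$, and consider nested grids of half-open cubes of side $2^jL_0/k$, $j\ge0$. Give each cube of generation $j$ the capacity $b_j=\lceil C_1(2^jL_0)^{d-1}\rceil$, where $C_1$ is a large constant depending only on $d$. Let $\mathcal S'$ be a maximal subset of $\mathcal S$ that respects all capacities.

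*Case 1: $|\mathcal S'|\ge K/2$.* At most $3^db_j$ points of $\mathcal S'$ lie within distance $2^jL_0/k$ of a given point. Use $\kappa^2\le1$ at the smallest scale and $\kappa(t)^2\le Ct^{1-d}$ on each of the $O(\log k)$ larger scales. This gives

$$\operatorname{tr}F_{\mathcal S'}^2=\sum_{x,x'\in\mathcal S'}\kappa(k|x-x'|)^2\le C\Lambda|\mathcal S'|.$$

By (22) and the Cauchy–Schwarz inequality in an eigenbasis of $F_{\mathcal S'}$,

$$c_1^2|\mathcal S'|^2\le\big(\operatorname{tr}QF_{\mathcal S'}\big)^2\le\operatorname{tr}(QP_{\mathcal S'})\,\operatorname{tr}\big(F_{\mathcal S'}^2+\lambda F_{\mathcal S'}\big).$$

Hence $\operatorname{tr}(QP_{\mathcal S})\ge\operatorname{tr}(QP_{\mathcal S'})\ge cK/\Lambda$. Since $\operatorname{tr}P_{\mathcal S}\le K$, (21) follows.

*Case 2: $|\mathcal S'|<K/2$.* By maximality, each point of $\mathcal S''=\mathcal S\setminus\mathcal S'$ lies in a cube filled to capacity by $\mathcal S'$. The maximal filled cubes are disjoint, so their capacities sum to at most $|\mathcal S'|$.

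Take one such cube, of generation $j$ and center $x_0$, and let $L=\lceil e^2\sqrt d\,2^jL_0\rceil$. For $x$ in the cube, the Taylor polynomial of $e^{-\mathrm ik(x-x_0)\cdot\theta}$ of degree $L-1$ has error at most $e^{-L}\le\lambda/4$. Thus $v_x$ is within $\lambda/4$ of the space of products of $v_{x_0}$ with polynomials on $\mathbb S$ of degree below $L$. This space has dimension at most $2L^{d-1}$, which is at most $b_j/4$ by the choice of $C_1$.

Let $V$ be the sum of these spaces. By (4),

$$\operatorname{tr}P_{\mathcal S''}\le\dim V+\lambda^{-1}\sum_{x\in\mathcal S''}\operatorname{dist}(v_x,V)^2\le\frac{|\mathcal S'|}4+\frac{|\mathcal S''|}4=\frac K4.$$

Therefore $\operatorname{tr}P_{\mathcal S}\le|\mathcal S'|+K/4\le3K/4$. Since $\Lambda\ge1$, (21) holds in this case as well. □
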